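\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\def\E{\mathbb{E}}\def\R{\mathbb{R}}\def\T{{\sf T}}\def\one{\mathbf{1}}
\def\Var{{\rm Var}}\def\Tr{{\rm Tr}}\def\KL{{\rm KL}}\def\V{{\sf V}}
\def\RS{{\sf RS}}\def\MP{{\sf MP}}\def\tq{\tilde q}
\def\hW{\widehat W}\def\hH{\widehat H}\def\hw{\hat w}
\def\cF{\mathcal{F}}\def\cG{\mathcal{G}}\def\cE{\mathcal{E}}\def\cH{\mathcal{H}}
\def\binst{\beta_{\rm inst}}\def\bsp{\beta_{\rm spect}}\def\bB{\beta_{\rm Bayes}}
\def\<{\langle}\def\>{\rangle}\def\eps{\varepsilon}

\title{The Onset of Symmetry Breaking in\\ Variational Inference for Topic Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
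In a topic model with Dirichlet weights and Gaussian topics, the naive mean field free energy has a critical point that treats all $k$ topics alike. Ghorbani, Javadi and Montanari gave a sufficient condition for this point to be a saddle, and expected it to be tight. It defines a threshold $\binst$ on the signal-to-noise ratio.

We find the exact condition for local stability. It agrees with theirs for Dirichlet parameter $\nu\ge1$, but not in general. For $\nu\ge1$ we also prove that above $\binst$ every local minimum is macroscopically biased, and that $\binst$ is always strictly below the information-theoretic threshold. For the sparse prior $\nu=\alpha/k$, the threshold $\binst$ is at least of order $k^2/\log k$. We show that the global minimizer breaks the symmetry much earlier, at $(1+o(1))(\log k)^2/(2\log\log k)$, while estimation remains impossible up to order $\sqrt k$.
\end{abstract}

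\section{Introduction}

A topic model describes $n$ documents in $\R^d$ as noisy mixtures of $k\ge2$ topics. We study the Gaussian version of latent Dirichlet allocation \cite{BNJ} considered by Ghorbani, Javadi and Montanari \cite{GJM}. The documents are the rows of
\begin{equation}
X=\frac{\sqrt\beta}{d}\,WH^\T+Z .
\end{equation}
The rows $w_a$ of $W\in\R^{n\times k}$ have the symmetric Dirichlet law $\pi$ with parameter $\nu>0$. The rows $h_i$ of $H\in\R^{d\times k}$ are ${\sf N}(0,I_k)$, the entries of $Z$ are ${\sf N}(0,1/d)$, and all are independent. As in \cite{GJM}, we let $n,d\to\infty$ with $n/d=\delta$ and $k,\nu,\beta$ fixed.

Naive mean field replaces the posterior by the product measure $\prod_iq_i(h_i)\prod_a\tq_a(w_a)$ closest to it in Kullback--Leibler divergence. Its objective always has an \emph{uninformative} critical point, at which every document has mean weights $(1/k,\dots,1/k)$. This is the appropriate answer below the information-theoretic threshold $\bB$.

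The main theorem of \cite{GJM} (their Theorem 2) gives an explicit quantity $L$ such that, when $L>1$, the uninformative point is with high probability a saddle of index proportional to $n$. The infimum of such $\beta$ is called $\binst$. Three further claims are supported there numerically: the condition $L>1$ is tight, the output of variational inference is then far from uninformative, and this happens before $\bB$. Our results are as follows.

\begin{description}
\item[The exact stability criterion.] For all $(k,\nu,\delta,\beta)$ outside the boundary cases, we determine whether the uninformative point is a local minimum, and we compute its index to leading order (Theorem \ref{thm:exact}). The condition $L>1$ is not tight in general.
\item[Log-concave priors.] For all $\nu\ge1$, $k$ and $\delta$, the three claims hold (Theorem \ref{thm:lc}). In particular, there is a non-empty interval of $\beta$ on which estimation is impossible and yet \emph{every} local minimum is biased by a constant amount per document.
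\item[Sparse priors.] For $\nu=\alpha/k$ and large $k$, we have $\binst>\bB$, so the theorem of \cite{GJM} says nothing about the impossible regime. Variational inference fails there all the same. Its global minimizer leaves the uninformative point at $\beta\sim(\log k)^2/(2\log\log k)$, and the constant is sharp (Theorem \ref{thm:sparse}).
\end{description}

Section \ref{sec:toy} illustrates the new mechanisms in a limiting case. Sections \ref{sec:inst} and \ref{sec:sparse} state the results, and the appendices contain the proofs.

\subsection{Related literature}

The closest work is \cite{GJM}. It bounds all local minima away from the uninformative point for $\mathbb Z_2$-synchronization, but not for topic models. For $\mathbb Z_2$-synchronization, \cite{FMM} shows that naive mean field misses the posterior mean even at high signal-to-noise ratio, and \cite{FMM,CeFM} show that the TAP correction repairs this. Related failures are known in linear regression \cite{Qiu} and have been observed in block models \cite{ZK}. For multinomial latent Dirichlet allocation with given topics, \cite{ZMS} obtains tight bounds on the Kullback--Leibler error of mean field.

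When both factors have Gaussian priors, the global variational optimum is a reweighted singular value decomposition \cite{NSBT}. This relies on rotational invariance, which the Dirichlet prior lacks. The tendency of variational Bayes to prune mixture components was pointed out by MacKay \cite{Mac}, and it is the mechanism behind the upper bound in Theorem \ref{thm:sparse}. The matching lower bound must account for the pull of each document on the estimated topics. The same effect traps Lloyd's algorithm in high dimension \cite{Led}.

We borrow two techniques. One is the variance inequality used by Cordero-Erausquin, Fradelizi and Maurey to prove the (B) conjecture \cite{CFM}; see also \cite{BC}. The other is the use of Stein kernels to control a Gaussian channel, as in \cite{LNP}.

\subsection{Notations}

We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. Let $P=\one_n\one_n^\T/n$, $P_\perp=I_n-P$ and $\Pi=I_k-\one_k\one_k^\T/k$. For $w$ in the simplex, $u=\Pi w=w-\one_k/k$. Matrices such as $uu^\T$ are viewed as operators on the $(k-1)$-dimensional space $\one_k^\perp$. Under $\pi$, the covariance of $u$ is $s_0I$ with $s_0=1/(k(k\nu+1))$. The limiting spectral law of $ZZ^\T$ is the Marchenko--Pastur law $\MP$, with upper edge $(1+\sqrt\delta)^2$. The abbreviation w.h.p.\ means with probability tending to one as $n\to\infty$.

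\section{A simple example: the mixture limit}\label{sec:toy}

This section is only an illustration, and no proof depends on it. As $\nu\to0$, each $w_a$ becomes a uniformly random vertex of the simplex. The condition $L>1$ becomes $\beta>k/(1+2\sqrt\delta)$.

Give all documents the same law $\rho$ on the vertices and optimize over the topics. By Lemma \ref{lem:red} below, the free energy per document is, up to an additive constant, at most
\[
\varphi(\rho)=\sum_j\rho_j\log(k\rho_j)+\frac1{2\delta}\sum_j\log(1+\beta\delta\rho_j),
\]
with equality for uniform $\rho$. The second sum is concave, so it rewards using few topics.

At the uniform point, the curvature of $\varphi$ is $k-\delta\beta^2/(2(1+\beta\delta/k)^2)$. For large $k$ it turns negative at $\beta\approx\sqrt{2k/\delta}$. Moreover, when $\beta\ll k$, the value of $\varphi$ is about $\beta/2$ at the uniform point and $\log k+(2\delta)^{-1}\log(1+\beta\delta)$ at a vertex. So the uninformative point loses global optimality by $\beta\approx2\log k$. Both scales are far below that of the condition $L>1$.

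\section{Instability of the uninformative point}\label{sec:inst}

\subsection{Information-theoretic limit}

For a random vector $x$ and an independent $z\sim{\sf N}(0,I)$, put $\psi_x(M)=\frac12\E\<x,Mx\>-{\rm I}(x;M^{1/2}x+z)\ge0$. Up to an additive constant, the potential of \cite{Mio,GJM} is
\begin{equation}\label{eq:RS}
\RS(M)=\sup_{\tilde M\succeq0}\Big\{\frac1{2\beta}\<M,\tilde M\>-\psi_h(M)-\delta\psi_w(\tilde M)\Big\},\qquad M\succeq0 .
\end{equation}
The threshold $\bB$ is the supremum of those $\beta$ for which $M_*=(\beta\delta/k^2)\one_k\one_k^\T$ is its unique minimizer. For $\beta<\bB$, no estimator of $WH^\T$ has asymptotically smaller mean square error per entry than a fixed multiple of $PX$, which treats all documents alike \cite[Proposition 3.1]{GJM}. Also $\bB\le\bsp\equiv1/(s_0\sqrt\delta)$. We need a bound in the other direction.

\begin{proposition}\label{prop:bayes}
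For all $k,\nu,\delta$, we have $\bB\ge\sqrt{\nu/(\nu+1)}\;\bsp$.
\end{proposition}

The proof is in Appendix \ref{app:bayes}.

\subsection{Naive mean field free energy}

Let $\E_a$ denote expectation under $\tq_a$. Let $\hW$ and $\hH$ have rows $\hw_a=\E_aw$ and $\E_{q_i}h$, and put $\Omega=n^{-1}\sum_a\E_aww^\T$. Up to a constant, the objective is
\[
\cF=\sum_i\KL(q_i\|{\sf N}(0,I))+\sum_a\KL(\tq_a\|\pi)-\sqrt\beta\,\Tr(\hW^\T X\hH)+\frac{\beta\delta}2\sum_i\E_{q_i}\<h,\Omega h\> .
\]
The optimal $q_i$ are Gaussian, with $\hH=\sqrt\beta X^\T\hW(I+\beta\delta\Omega)^{-1}$. Substituting them gives
\begin{align}
\cG(\tq)&=\sum_a\KL(\tq_a\|\pi)+\cE_X(\Omega,\hW),\label{eq:G}\\
\cE_X(\Omega,R)&=\frac d2\log\det(I+\beta\delta\Omega)-\frac\beta2\Tr\big[(I+\beta\delta\Omega)^{-1}R^\T XX^\T R\big].\label{eq:E}
\end{align}
Likewise, the optimal $\tq_a$ belong to the exponential family $\pi_{m,T}\propto e^{\<m,u\>-\<u,Tu\>/2}\pi$.

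We use first and second moments as coordinates on these families. The \emph{index} of a critical point is the number of negative eigenvalues of its Hessian. The Hessian of $\cG$ is the Schur complement of a positive definite block in that of $\cF$, so the two functions have the same critical points and indices. A global minimizer exists by lower semicontinuity and compactness, and it is a critical point.

Let $\mu=\hW\Pi$, with rows $\mu_a$ and average row $\bar\mu$, and let $S=n^{-1}\sum_a\E_auu^\T$. Define
\[
b=\frac{\beta\delta}{k+\beta\delta},\qquad Y=(I-bP)X,\qquad \Sigma=I+\beta\delta\,(S-b\bar\mu\bar\mu^\T).
\]
Note that $I\preceq\Sigma\preceq(1+\beta\delta)I$.

\begin{lemma}\label{lem:red}
Let $g_0=\beta(1-b)\|X^\T\one_n\|^2/(2k)$. Then
\begin{equation}\label{eq:red}
\cG(\tq)+g_0=\sum_a\KL(\tq_a\|\pi)+\frac d2\log\det(I+\beta\delta\Omega)-\frac\beta2\Tr(\Sigma^{-1}\mu^\T YY^\T\mu).
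\end{equation}
Further, $\det(I+\beta\delta\Omega)=\det\Sigma/(1-b)$ and $\hH\Pi=\sqrt\beta\,Y^\T\mu\Sigma^{-1}$. The critical points are given by $\tq_a=\pi_{m_a,T}$, where the matrix $m$ with rows $m_a$ and the operator $T$ satisfy
\begin{equation}\label{eq:crit}
m=\beta YY^\T\mu\Sigma^{-1}+bP\mu T,\qquad T=\beta\Sigma^{-1}+\frac{\beta^2}d\Sigma^{-1}\mu^\T YY^\T\mu\Sigma^{-1}.
\end{equation}
\end{lemma}

Write $\pi_t=\pi_{0,tI}$, with expectation $\E_t$. By symmetry $\E_tu=0$ and $\E_tuu^\T=s(t)I$ for a scalar $s(t)$. The \emph{uninformative points} are given by $\tq_a\equiv\pi_t$, where
\begin{equation}\label{eq:t}
t\,\big(1+\beta\delta s(t)\big)=\beta .
\end{equation}
A solution in $(0,\beta)$ exists by continuity. In this notation the quantity of \cite{GJM} is\footnote{Their $q_1^*$ is $\beta\delta s(t)$, and the positive part in their formula vanishes because $q_1^*+kq_2^*=\beta\delta/k$. We use the tilt $e^{-t\|w\|^2/2}$ that appears in their proofs. The factor $1/2$ is missing from their displayed definition of ${\sf E}$.}
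\[
L=(1+\sqrt\delta)^2\,t\,s(t).
\]
We let $\binst$ be the infimum of those $\beta$ for which some solution of \eqref{eq:t} has $L>1$.

\subsection{The exact criterion}

Let $\Lambda=(1+\sqrt\delta)^2$ if $\beta\le\bsp$, and $\Lambda=(1+\beta\delta s_0)(1+1/(\beta s_0))$ otherwise. Given a solution $t$ of \eqref{eq:t}, put $s=s(t)$ and $L_1=\Lambda ts\ge L$. If $L_1<1$, let $\zeta\in(0,\sqrt\delta)$ solve $(1+\zeta)(1+\delta/\zeta)=1/(ts)$, and put
\[
L_2=\sup_{\E_tf=0,\ \E_tf^2=1}\Big\{t\big(1+(1-b)\zeta\big)\|\E_t[fu]\|^2+\frac{\delta t^2}2\|\E_t[fuu^\T]\|_F^2\Big\}.
\]
The supremum is attained at a quadratic polynomial $f(u)$, so $L_2$ is the top eigenvalue of a matrix whose size depends only on $k$.

\begin{theorem}\label{thm:exact}
Fix any $k\ge2$ and $\nu,\delta,\beta>0$, and any solution of \eqref{eq:t}.
\begin{itemize}
\item[(a)] If $L_1<1$ and $L_2<1$, then w.h.p.\ the Hessian at the uninformative point is positive definite. If $L_1>1$, or if $L_1<1<L_2$, then w.h.p.\ this point is a saddle.
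\item[(b)] Its index divided by $n$ converges in probability to $(k-1)\,\MP\big((1/(ts),\infty)\big)$. This limit is positive if and only if $L>1$.
\end{itemize}
\end{theorem}

By \cite[Lemma A.1]{GJM}, part (a) also decides whether the point is stable under alternating minimization of $\cF$. The condition on $L_2$ captures the imbalance between topics seen in Section \ref{sec:toy}, and it cannot be dropped.

\begin{corollary}\label{cor:counter}
Let $k=100$, $\delta=1$ and $\beta=25$. For all small enough $\nu>0$, we have $\beta<\min(\binst,\bsp)$, and yet each uninformative point is w.h.p.\ a saddle.
\end{corollary}

Lemma \ref{lem:red} and these two statements are proved in Appendix \ref{app:exact}.

\subsection{Log-concave priors}

Following \cite{GJM}, we measure bias by $\V(\hW)=\|\hW\Pi\|_F/\sqrt n$ and $\V(\hH)=\|\hH\Pi\|_F/\sqrt d$.

\begin{theorem}\label{thm:lc}
Let $\nu\ge1$, $k\ge2$ and $\delta>0$. Then \eqref{eq:t} has exactly one solution for each $\beta$, the quantity $L$ is strictly increasing in $\beta$, and the following hold.
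\begin{itemize}
\item[(a)] $\binst\le0.7\,\bsp<\bB$.
\item[(b)] If $\beta<\binst$, then w.h.p.\ the uninformative point is a strict local minimum with positive definite Hessian.
\item[(c)] If $\beta>\binst$, there is $c>0$ such that, w.h.p., every critical point with $\min(\V(\hW),\V(\hH))\le c$ has index at least $cn$. In particular, every local minimum has $\V(\hW)>c$ and $\V(\hH)>c$.
\end{itemize}
\end{theorem}

The proof is in Appendix \ref{app:lc}. Uniqueness in \eqref{eq:t} was obtained in \cite{GJM} only under a conjectured moment inequality. The main difficulty in (c) is that a critical point could have symmetric means but asymmetric covariances, so that it is not close to $\pi_t$. We exclude this by a convexity argument on positive definite matrices.

\section{Many topics: the global threshold}\label{sec:sparse}

We now fix $\alpha,\delta>0$ and take $\nu=\alpha/k$, so that a document puts most of its weight on a bounded number of topics. The limit $n\to\infty$ is still taken at fixed $k$. The order of the thresholds in Theorem \ref{thm:lc}(a) is now reversed.

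\begin{proposition}\label{prop:order}
There is $c=c(\alpha,\delta)>0$ such that, for all large $k$,
\[
c\sqrt k\le\bB\le\frac{(\alpha+1)k}{\sqrt\delta},\qquad \binst\ge\frac{c\,k^2}{\log k}.
\]
\end{proposition}

The symmetry in fact breaks below both thresholds, at
\[
\beta_k\equiv\frac{(\log k)^2}{2\log\log k}.
\]

\begin{theorem}\label{thm:sparse}
Let $\eps\in(0,1)$, $\nu=\alpha/k$ and $k\ge k_0(\alpha,\delta,\eps)$.
\begin{itemize}
\item[(a)] If $\beta\le(1-\eps)\beta_k$, then \eqref{eq:t} has one solution, and w.h.p.\ the uninformative point is the unique global minimizer of $\cF$.
\item[(b)] If $(1+\eps)\beta_k\le\beta\le k^3$, there is $c>0$, independent of $n$, such that w.h.p.\ every global minimizer has $\V(\hW)\ge c$ and $\V(\hH)\ge c$.
\item[(c)] Let $(1+\eps)\beta_k\le\beta\le(\log k)^3$. For any measurable choice of global minimizer, there are subsets $E_a=E_a(X)$ of the simplex such that, w.h.p.,
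\[
\frac1n\sum_a\tq_a(E_a)\ge1-\eps,\qquad \max_\sigma\frac1n\#\{a:\sigma w_a\in E_a\}\le\eps ,
\]
where $\sigma$ ranges over permutations of the topics.
\end{itemize}
\end{theorem}

By (c), there are credible sets with nominal coverage near one and actual coverage near zero, even after the best relabeling.

The value of $\beta_k$ comes from comparing two costs per document. The uninformative point pays about $\Psi(\beta)$, where
\[
\Psi(t)=-\log\E_\pi e^{-t\|w\|^2/2},
\]
and we will show that $\Psi(t)\sim\sqrt{t\log t}$. Committing to one topic costs about $\log k$. Most of the proof, given in Appendix \ref{app:sparse}, shows that no way of fitting the noise does appreciably better.

\section{Discussion}

Naive mean field reports structure that the data cannot support under both log-concave and sparse priors, but for different reasons. For $\nu\ge1$, the edge of the noise spectrum destabilizes the uninformative point exactly where \cite{GJM} predicted. For $\nu=\alpha/k$, it is cheaper to commit to a few topics than to stay uncertain among many.

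Some questions remain open. For $\nu\ge1$ and $\beta<\binst$ we prove only local optimality. We do not know whether the global minimizer is biased before $\bB$ for every $k$ and every $\nu<1$. Finally, Theorem \ref{thm:sparse} is asymptotic in $k$, and we have not tried to make $k_0$ practical.

\appendix

\section{Information-theoretic limit: Proof of Proposition \ref{prop:bayes}}\label{app:bayes}

Integration by parts in the direction $e_i-e_j$ gives $\E_\pi[w_iw_j(\partial_i-\partial_j)g]=\nu\E_\pi[(w_i-w_j)g]$ for smooth $g$. Summing over $j$ yields the Stein identity
\begin{equation}\label{eq:stein}
\E_\pi[u\,g]=\E_\pi[\tau\nabla g],\qquad \tau=\frac{{\rm diag}(w)-ww^\T}{k\nu}.
\end{equation}
The Dirichlet moment formula gives
\[
(k\nu)^2\,\E\Tr\,\tau^2=\E\Big[\sum_iw_i^2(1-w_i)^2+\sum_{i\ne j}w_i^2w_j^2\Big]=\frac{(k-1)\nu(\nu+1)}{(k\nu+1)(k\nu+3)}.
\]
By symmetry, it follows that $\E\tau^2\preceq(1+1/\nu)s_0^2I$.

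Let $B\succeq0$ and $y=\sqrt\theta B^{1/2}u+z$. By \eqref{eq:stein} and Gaussian integration by parts, $\E[u\,g(y)]=\sqrt\theta\,\E[\tau B^{1/2}z\,g(y)]$ for test functions $g$. Hence $\E[u|y]=\sqrt\theta\,\E[\tau B^{1/2}z|y]$. The I-MMSE identity and Jensen's inequality give
\[
\frac{\partial}{\partial\theta}\psi_u(\theta B)=\frac12\E\|B^{1/2}\E[u|y]\|^2\le\frac\theta2\E\Tr(B\tau B\tau)\le\frac\theta2\Tr(B^2\E\tau^2).
\]
Therefore $\psi_u(B)\le\frac14(1+1/\nu)s_0^2\|B\|_F^2$.

Let the subscripts $0$ and $\perp$ denote the diagonal blocks along $\one_k$ and $\one_k^\perp$. We have
\[
\psi_w(\tilde M)=\frac{\tilde M_0}{2k}+\psi_u(\tilde M_\perp),\qquad \psi_h(M)=\frac12\big[\Tr M-\log\det(I+M)\big].
\]
In particular $\RS(M_*)=-\psi_h(M_*)$. For general $M$, put $V=(I+M)^{-1}$ and choose $\tilde M=\beta(I-V)$ in \eqref{eq:RS}. Use $\det V\le V_0\det V_\perp$, and $-\log v-(1-v)\ge(1-v)^2/2$ on $(0,1]$. This gives
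\[
\RS(M)\ge\frac12\Big[-\log V_0-\Big(1+\frac{\beta\delta}k\Big)(1-V_0)\Big]+\frac14\Big[1-\frac{\nu+1}\nu\,\frac{\beta^2}{\bsp^2}\Big]\|I-V_\perp\|_F^2 .
\]
The first term has minimum $-\psi_h(M_*)$, attained only at $V_0=(1+\beta\delta/k)^{-1}$. For $\beta$ below the stated bound, the second term is positive unless $V_\perp=I$. In that case $V$ is block diagonal, because $V\preceq I$. So $M_*$ is the unique minimizer.\qed

\section{The exact criterion}\label{app:exact}

\subsection{Proof of Lemma \ref{lem:red}}

Decompose $\R^k$ along $\one_k/\sqrt k$ and $\one_k^\perp$. Then $\hW=[\one_n/\sqrt k,\ \mu]$ and
\[
I+\beta\delta\Omega=\begin{pmatrix}(1-b)^{-1}&\beta\delta\bar\mu^\T/\sqrt k\\ \beta\delta\bar\mu/\sqrt k&I+\beta\delta S\end{pmatrix}.
\]
The Schur complement of the upper left entry is $\Sigma$. The corresponding elimination replaces $\mu$ by $\mu-b\one_n\bar\mu^\T=(I-bP)\mu$. This proves the three identities.

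In the coordinates $(\mu_a,\E_auu^\T)$, the gradient of $\KL(\pi_{m_a,T_a}\|\pi)$ is $(m_a,-T_a/2)$. The last two terms of \eqref{eq:red} have gradient $dT/(2\beta)$ with respect to $\Sigma$, with $T$ as in \eqref{eq:crit}. The chain rule gives $T_a=T$ and the equation for $m$.\qed

\subsection{Random matrix estimates}

Let $A=YY^\T+bP$ and $e=\one_n/\sqrt n$. Let $A_\perp$ be the compression of $A$ to $e^\perp$.

\begin{lemma}\label{lem:rmt}
In probability, $\lambda_{\max}(A_\perp)\to\Lambda$ and $\|Y^\T e\|^2\to1-b$. If $z=(1+\zeta)(1+\delta/\zeta)>\Lambda$ with $\zeta\in(0,\sqrt\delta)$, then
\[
\gamma_n\equiv\<e,Ae\>+\<P_\perp Ae,(z-A_\perp)^{-1}P_\perp Ae\>\to1+(1-b)\zeta .
\]
\end{lemma}

\begin{proof}
We have $A_\perp=X_\perp X_\perp^\T$ with $X_\perp=P_\perp X$. Given $W$, this is the sample covariance matrix of $d$ Gaussian vectors with covariance $I+(\beta/d)P_\perp WW^\T P_\perp$. The $k-1$ non-unit eigenvalues of the latter converge to $1+\theta$, where $\theta=\beta\delta s_0$. By \cite{BS}, the top sample eigenvalue tends to $(1+\theta)(1+\delta/\theta)$ if $\theta>\sqrt\delta$, and to $(1+\sqrt\delta)^2$ otherwise. This limit is $\Lambda$.

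Since $\|\Pi W^\T e\|=O_P(1)$, the vector $X^\T e$ is within $o_P(1)$ of $g=\frac{\sqrt{\beta n}}{kd}H\one_k+Z^\T e$. The vector $g$ has law ${\sf N}(0,I/((1-b)d))$. It is independent of $X_\perp$, which is a function of $(W,H\Pi,P_\perp Z)$. As $Y^\T e=(1-b)X^\T e$, we get $\|Y^\T e\|^2\to1-b$ and $\<e,Ae\>\to1$.

Finally $P_\perp Ae=X_\perp Y^\T e$. Concentration of Gaussian quadratic forms gives $\gamma_n\to1+(1-b)\zeta'$, where $\zeta'=\delta(zG-1)$ and $G=\int(z-\lambda)^{-1}\MP(d\lambda)$. The Marchenko--Pastur equation $\delta zG^2-(z+\delta-1)G+1=0$ reads $(1+\zeta')(1+\delta/\zeta')=z$. Since $\zeta'\to0$ as $z\to\infty$, it is the smaller root, namely $\zeta$.
\end{proof}

\begin{lemma}\label{lem:H}
There is $c>0$ such that, w.h.p., every critical point has $\V(\hH)\ge c\,\V(\hW)$.
\end{lemma}

\begin{proof}
The norm $\|Y\|$ is bounded w.h.p. The mean of $\pi_{m,T}$ is $1$-Lipschitz in $m$, because $\|u\|\le1$. Comparing pairs of rows and using \eqref{eq:crit}, we get $\|P_\perp\mu\|_F\le\|P_\perp m\|_F\le C\|Y^\T\mu\|_F$. Also
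\[
\|Y^\T e\|\,\|P\mu\|_F=\|Y^\T P\mu\|_F\le\|Y^\T\mu\|_F+\|Y\|\,\|P_\perp\mu\|_F .
\]
By Lemmas \ref{lem:rmt} and \ref{lem:red}, $\|\mu\|_F\le C'\|Y^\T\mu\|_F\le C''\|\hH\Pi\|_F$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:exact} and Corollary \ref{cor:counter}}

A tangent vector to the exponential family at $\tq_a$ is described by its score $f_a$, a polynomial in $u$ of degree at most two with $\E_af_a=0$. The moments move with velocity $(\E_a[f_au],\E_a[f_auu^\T])$. The Hessian of $\KL(\cdot\|\pi)$ in moment coordinates is the Fisher form $\E_af_a^2$.

At the uninformative point we have $\mu=0$ and $\Sigma=(\beta/t)I$. Let $\dot\mu$ have rows $\E_t[f_au]$, and let $\bar f=n^{-1}\sum_af_a$. Differentiating \eqref{eq:red} twice gives the Hessian
\[
\cH(f)=\sum_a\E_tf_a^2-t\,\Tr(\dot\mu^\T A\dot\mu)-\frac{n\delta t^2}2\|\E_t[\bar fuu^\T]\|_F^2 .
\]

(a) Put $z=1/(ts)$. Given $\bar f$ and $P_\perp\dot\mu$, the sum $\sum_a\E_tf_a^2$ has minimum $n\E_t\bar f^2+tz\|P_\perp\dot\mu\|_F^2$. It is attained when each $f_a-\bar f$ is linear.

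If $L_1>1$, then $z<\lambda_{\max}(A_\perp)$ w.h.p., and there is a negative direction with $\bar f=0$. If $L_1<1$, then $z-A_\perp\succ0$ w.h.p. So $\cH$ is positive definite on $\{\bar f=0\}$, and its minimum at given $\bar f$ is
\[
n\Big\{\E_t\bar f^2-t\gamma_n\|\E_t[\bar fu]\|^2-\frac{\delta t^2}2\|\E_t[\bar fuu^\T]\|_F^2\Big\}.
\]
By Lemma \ref{lem:rmt}, w.h.p.\ this form is positive definite if $L_2<1$, and takes a negative value if $L_2>1$.

(b) The form $\cH$ differs from $\sum_a\E_tf_a^2-t\|Z^\T\dot\mu\|_F^2$ by a form whose rank is bounded independently of $n$. Split each $f_a$ into its linear part and the orthogonal remainder. The index of the latter form is then $(k-1)\#\{i:\lambda_i(ZZ^\T)>z\}$, and the claim follows from the Marchenko--Pastur law.\qed

\medskip

For the corollary, note that $\bsp>100$. As $\nu\to0$, the law $\pi_t$ tends to the uniform law on the vertices, uniformly for bounded $t$. So $s(t)\to1/100$, and $L\to4\beta/(100+\beta)<0.9$ uniformly in $\beta\le26$. Thus $\binst\ge26$ for small $\nu$. At $\beta=25$ we have $t\to20$ and $L_1=L\to0.8$. Taking $f$ proportional to $w_1-w_2$ gives $\|\E_t[fuu^\T]\|_F^2\to(k-2)/k^2$. Hence $\liminf L_2\ge1.96$, and Theorem \ref{thm:exact}(a) applies.\qed

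\section{Log-concave priors: Proof of Theorem \ref{thm:lc}}\label{app:lc}

In this appendix $\nu\ge1$, so $\pi$ is log-concave. We put $x=1/(1+\sqrt\delta)$.

\subsection{Uniqueness of the uninformative point}

The next inequality is from \cite{CFM}. We recall the argument, which needs no symmetry.

\begin{lemma}\label{lem:cfm}
Let $\xi$ have mean zero and a log-concave density with respect to ${\sf N}(0,I)$. Then $\Var\<\xi,B\xi\>\le2\E\|B\xi\|^2$ for every symmetric $B$.
\end{lemma}

\begin{proof}
The hypotheses are preserved on replacing $\xi$ by $\sqrt{1-\eps}\,\xi+\sqrt\eps\,z$, with $z$ an independent standard Gaussian. So we may assume that $\xi$ has a smooth density $e^{-\phi}$ with $\nabla^2\phi\succeq I$. Let $\mathcal L=\Delta-\<\nabla\phi,\nabla\>$. For $g\in C_c^\infty$, Bochner's formula and the Poincar\'e inequality give
\[
\E(\mathcal Lg)^2\ge\E\|\nabla^2g\|_F^2+\E\|\nabla g\|^2\ge2\,\E\|\nabla g-\E\nabla g\|^2 .
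\]
The function $f=\<\xi,B\xi\>$ has $\E\nabla f=0$. Hence
\[
(\E f\mathcal Lg)^2=(\E\<\nabla f,\nabla g-\E\nabla g\>)^2\le\tfrac12\,\E\|\nabla f\|^2\;\E(\mathcal Lg)^2 .
\]
The functions $\mathcal Lg$ are dense among the mean-zero functions in $L^2$, which gives the claim.
\end{proof}

Taking $\xi=\sqrt t\,u$ under $\pi_t$, we obtain
\begin{equation}\label{eq:varB}
\Var_t\<u,Bu\>\le\frac{2s(t)}t\|B\|_F^2 .
\end{equation}
In particular $(ts(t))'=s(t)-t\,\Var_t(\|u\|^2)/(2(k-1))\ge0$. The function $ts(t)$ is analytic, vanishes at $0$, and tends to $1$ at infinity by Laplace's method. So it is strictly increasing.

Equation \eqref{eq:t} reads $\beta=t/(1-\delta ts(t))$. The right side increases from $0$ to $\infty$ on the interval where $\delta ts(t)<1$. This proves uniqueness and the monotonicity of $L$. It also shows that
\begin{equation}\label{eq:tc}
\binst=\frac{t_c}{x(2-x)},\qquad\text{where }\ t_c\,s(t_c)=x^2 .
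\end{equation}

We also need uniqueness among matrices.

\begin{lemma}\label{lem:iso}
Let $T\succ0$. Suppose that under $\pi_{0,T}$ we have $\E u=0$ and $T^{-1}=I/\beta+\delta\,\E uu^\T$. Then $T=tI$, where $t$ solves \eqref{eq:t}.
\end{lemma}

\begin{proof}
Define
\[
\Phi(T)=\min_m\log\E_\pi e^{\<m,u\>-\<u,Tu\>/2},\qquad \Gamma(T)=\frac{\Tr\,T/\beta-\log\det T}{2\delta}-\Phi(T).
\]
Since $0$ is interior to the support of $u$, the minimizer $m(T)$ exists, is smooth in $T$, and is characterized by $\E u=0$ under $\pi_{m(T),T}$. So both $T$ and $tI$ are critical points of $\Gamma$.

Join them by the curve $T_\theta=te^{\theta B}$, where $B=\log(T/t)$. Fix $\theta$ and let $\xi=T_\theta^{1/2}u$ under $\pi_{m(T_\theta),T_\theta}$. Keeping $m$ fixed in the definition of $\Phi$ gives
\[
\Phi(T_{\theta+h})-\Phi(T_\theta)\le\log\E\, e^{-\<\xi,(e^{hB}-I)\xi\>/2},
\]
with equality at $h=0$. By Lemma \ref{lem:cfm},
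\[
\partial_\theta^2\Phi(T_\theta)\le\tfrac14\Var\<\xi,B\xi\>-\tfrac12\E\|B\xi\|^2\le0 .
\]
Moreover $\log\det T_\theta$ is affine, and $\Tr\,T_\theta$ is strictly convex if $B\ne0$. In that case $\Gamma(T_\theta)$ would be strictly convex with two critical points. Hence $B=0$.
\end{proof}

\subsection{Proof of parts (a) and (b)}

\begin{lemma}\label{lem:s}
For $t\ge0$ and $s=s(t)$,
\[
\frac1s\le\frac1{s_0}+2t\qquad\text{and}\qquad\frac1s-t\le k^2\Big(\nu+\frac12-\frac25ts\Big).
\]
\end{lemma}

\begin{proof}
Apply the $j$-th coordinate of \eqref{eq:stein} to $g=u_je^{-t\|u\|^2/2}$ and sum over $j$:
\[
1-\frac1k=(k\nu+1)\E_t\|u\|^2+t\,\E_t\Big[\frac{\|u\|^2}k+\sum_ju_j^3-\|u\|^4\Big].
\]
Let $r^2=\E_tu_1^2=(1-1/k)s$. A centered log-concave variable with variance $r^2$ has third moment at most $2r^3$ \cite[Lemma 2]{BE}. Also $\E_t\|u\|^4\ge k^2r^4$. Dividing by $r^2$ gives
\[
1/s\le1/s_0+t(1+2kr-k^2r^2)\le1/s_0+2t .
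\]

For the second bound, put $\sigma=w_1+w_2$ and $y=(w_1-w_2)/\sqrt2$. Given $\sigma$, the density of $y$ is proportional to $(\sigma^2-2y^2)^{\nu-1}e^{-ty^2/2}$ on $\{2y^2\le\sigma^2\}$. Let $v=\E_t[y^2|\sigma]$. Integrating the derivative of $y(\sigma^2-2y^2)^\nu e^{-ty^2/2}$ gives
\[
\sigma^2(1-tv)=(4\nu+2)v-2t\,\E_t[y^4|\sigma].
\]
A symmetric unimodal law is a mixture of centered uniform laws, so $\E_t[y^4|\sigma]\ge\frac95v^2$. Hence $\sigma^2/v\le t\sigma^2+4\nu+2-\frac{18}5tv$. Take expectations, using $\E_tv=s$, $\E_t\sigma^2\le4/k^2+2s$, and $\E_t[\sigma^2/v]\ge(\E_t\sigma)^2/s=4/(k^2s)$. The claim follows.
\end{proof}

Let $s=s(t_c)$. Since $\sqrt\delta=(1-x)/x$, equation \eqref{eq:tc} gives
\[
\frac{\binst}{\bsp}=\frac{s_0\,(1/s-t_c)}{(1+x)(2-x)}=\frac{s_0}s\cdot\frac{1-x}{2-x}.
\]
If $x\ge1/2$, the second bound of Lemma \ref{lem:s} gives $s_0(1/s-t_c)\le(\nu+0.4)/\nu\le1.4$. As $(1+x)(2-x)\ge2$, the ratio is at most $0.7$. If $x\le1/2$, the first bound gives $s_0/s\le1/(1-2x^2)$. The ratio is then at most $2/3$, because
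\[
2(2-x)(1-2x^2)-3(1-x)=(1-2x)(1+3x-2x^2)\ge0 .
\]
Proposition \ref{prop:bayes} gives $\bB\ge\bsp/\sqrt2>0.7\,\bsp$. This proves (a).

If $\beta<\binst$, then $\beta<\bsp$, so $L_1=L<1$. For $f$ as in the definition of $L_2$, Cauchy--Schwarz and \eqref{eq:varB} give $\|\E_t[fu]\|^2\le s(t)$ and $\|\E_t[fuu^\T]\|_F^2\le2s(t)/t$. Therefore $L_2\le(1+\sqrt\delta+\delta)\,ts(t)<L$. Part (b) follows from Theorem \ref{thm:exact}.\qed

\subsection{Proof of part (c)}

Let $t$ solve \eqref{eq:t} and $s=s(t)$. By Lemma \ref{lem:H}, it suffices to treat critical points with small $\V(\hW)$. We work on an event $\|X\|\le C$ of high probability. Since $L>1$, we can choose $\eps\in(0,\min(t,s))$ such that
\[
z_\eps=\frac1{(t-\eps)(s-\eps)}\qquad\text{satisfies}\qquad\MP((z_\eps,\infty))>4\eps .
\]

Consider any sequence of critical points, for any values of $n$ and matrices $\|X\|\le C$, along which $\V(\hW)\to0$. By \eqref{eq:crit}, $\|m\|_F^2/n\to0$ and $T-\beta\Sigma^{-1}\to0$, and $T$ stays in a compact set of positive definite matrices. The first two moments of $\pi_{m,T}$ are Lipschitz in $(m,T)$. So every limit point of $T$ satisfies the hypotheses of Lemma \ref{lem:iso}, and $T\to tI$.

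Consequently there is $c>0$, independent of $n$, with the following property. If $\V(\hW)\le c$, then $\beta\Sigma^{-1}\succeq(t-\eps)I$, and the covariance $C_a$ of $u$ under $\tq_a$ satisfies $C_a\succeq(s-\eps)I$ for all but $\eps n$ documents.

Fix a unit vector $v\in\one_k^\perp$. For $y\in\R^n$, consider the tangent vector $f_a=y_a\<C_a^{-1}v,u-\mu_a\>$, for which $\dot\mu=yv^\T$. Require that $y$ vanish on the exceptional documents and that $\bar\mu$ and $S$ have zero velocity. These are at most $\eps n+k^2$ linear conditions on $y$. Along the corresponding line in moment coordinates, $\Sigma$ is constant. By \eqref{eq:red}, the Hessian equals
\[
\sum_ay_a^2\<v,C_a^{-1}v\>-\beta\<v,\Sigma^{-1}v\>\|Y^\T y\|^2\le(t-\eps)\big(z_\eps\|y\|^2-\|Y^\T y\|^2\big).
\]
Since $Y-Z$ has bounded rank, w.h.p.\ $YY^\T$ has at least $3\eps n$ eigenvalues above $z_\eps$. The index is therefore at least $2\eps n-k^2$.\qed

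\section{Many topics: Proof of Theorem \ref{thm:sparse}}\label{app:sparse}

\subsection{The cost of remaining uninformative}

\begin{lemma}\label{lem:psi}
Let $\nu=\alpha/k$. As $t\to\infty$, we have $\Psi(t)=(1+o(1))\sqrt{t\log t}$, uniformly in $k\ge\sqrt t$.
\end{lemma}

\begin{proof}
Fix $\eps\in(0,1)$. For the upper bound, split the topics into $K=\lceil\sqrt{t/\log t}\,\rceil$ nearly equal groups. The group weights $y_i$ are Dirichlet with parameters $a_i\in[\alpha/(2K),2\alpha/K]$. Consider the region where $|y_i-1/K|\le\eps/K$ for all $i$. On it, $\|w\|^2\le(1+\eps)/K$, and the density of $(y_1,\dots,y_{K-1})$ is at least
\[
\Gamma(\alpha)\prod_ia_i(K/2)^{1-a_i}\ge e^{-O(K)} .
\]
The region has volume at least $(2\eps/K)^{K-1}/K$, because a sum of independent centered uniform variables is symmetric and unimodal. Hence
\[
\Psi(t)\le K\log K+O_\eps(K)+\frac{(1+\eps)t}{2K}\le(1+\eps+o(1))\sqrt{t\log t}.
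\]

For the lower bound, write $w_j=G_j/G$ with independent $G_j\sim{\rm Gamma}(\nu)$. Their sum $G\sim{\rm Gamma}(\alpha)$ is independent of $w$. Put $\lambda=\sqrt{t\log t}$ and $\phi(g)=\lambda g-tg^2/2$. Then $\phi\le0$ for $g\ge2\lambda/t$, and $e^{\phi(g)}-1\le\sqrt t\min(1,\lambda g)$. The density of $G_1$ is at most $2\nu/g$ on $(0,1]$. So $\E e^{\phi(G_1)}\le1+C\nu\sqrt t\log\log t$, and
\[
\mathbb P(1\le G\le1+\eps)\,e^{\lambda-\Psi((1+\eps)^2t)}\le\E\,e^{\sum_j\phi(G_j)}\le e^{C\alpha\sqrt t\log\log t}=e^{o(\lambda)} .
\]
Letting $\eps\to0$ completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:order}]
The bounds on $\bB$ follow from Proposition \ref{prop:bayes} and $\bB\le\bsp$. The function $\Psi$ is increasing and concave with $\Psi(0)=0$, so $\Psi(t)\ge t\Psi'(t)\ge(k-1)ts(t)/2$. Thus $L>1$ forces $\Psi(\beta)>(k-1)/(2(1+\sqrt\delta)^2)$. On the other hand, $\Psi(ck^2/\log k)=(\sqrt{2c}+o(1))k$ by Lemma \ref{lem:psi}. It suffices to take $c$ small.
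\end{proof}

\subsection{A uniform lower bound on the free energy}

Put $\ell=\log k$ and $\eta=e^{-\sqrt\ell}$. Except in the proof of part (b), we assume $\beta\le\ell^3$. We write $o_k$ for deterministic quantities in $[0,C\eta^c]$, where $c,C>0$ depend only on $\alpha,\delta,\eps$. Such a quantity times any fixed power of $\ell$ is again $o_k$.

We use three standard facts. First, w.h.p.\ $\|W\|^2\le\max_j\sum_aw_{aj}\le2n/k$, $\|H\|\le2\sqrt d$ and $\|Z\|\le C$. Since also $b\le\beta\delta/k$,
\begin{equation}\label{eq:XZ}
\|XX^\T-ZZ^\T\|+\|A-ZZ^\T\|\le o_k .
\end{equation}
Second, a given set of $r$ rows of $Z$ has norm above $1+\sqrt{r/d}+y$ with probability at most $e^{-dy^2/2}$ \cite{DS}. By a union bound, for each fixed $\theta\in(0,1)$, w.h.p.
\begin{equation}\label{eq:rip}
\|Z^\T v\|\le(1+C\theta^{1/3})\|v\|\quad\text{for all $v$ with at most $\theta n$ non-zero entries.}
\end{equation}
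Third, by Taylor's formula, for $B,B_0\succeq I$,
\begin{equation}\label{eq:taylor}
\log\det B\ge\log\det B_0+\Tr[B_0^{-1}(B-B_0)]-\tfrac12\|B-B_0\|_F^2 .
\end{equation}

For $J\subseteq[k]$, let $N_J(w)=\#\{j\in J:w_j\ge\eta\}$. Given $\tq$, let $\rho=n^{-1}\sum_a\hw_a$. We call $J_0=\{j:\rho_j>\eta\}$ the set of heavy topics, so $|J_0|\le1/\eta$. The next two lemmas say that using a heavy topic gains $O(\sqrt\ell)$ in fit, while using a topic from any small prescribed set costs nearly $\ell$ in entropy.

\begin{lemma}\label{lem:energy}
W.h.p., simultaneously for all laws $(\tq_a)$ on the simplex,
\[
\cE_X(\Omega,\hW)\ge\sum_a\Big\{\frac\beta2\sum_{j\notin J_0}\Var_a(w_j)-3\sqrt\ell\,\E_aN_{J_0}\Big\}-n\,o_k .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:XZ} we may replace $X$ by $Z$.

\emph{Separating the two kinds of topics.} Obtain $\Omega_0$ and $\hW_0$ by setting to zero all entries that involve a topic outside $J_0$. The entries of $\Omega$ are non-negative, with row sums $\rho_j$. So those of $\Omega-\Omega_0$ are at most $\eta$ and sum to at most one, whence $\|\Omega-\Omega_0\|_F^2\le\eta$. Apply \eqref{eq:taylor} to the determinant in \eqref{eq:E}, and note that the inverse there changes by at most $\beta\delta\sqrt\eta$ in norm. Writing $R=\hW-\hW_0$, we get
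\begin{equation}\label{eq:split}
\cE_Z(\Omega,\hW)\ge\cE_Z(\Omega_0,\hW_0)+\frac\beta2\Big(\sum_a\sum_{j\notin J_0}\E_aw_j^2-\|Z^\T R\|_F^2\Big)-n\,o_k .
\end{equation}

\emph{Light topics.} Write $R=R'+R''$, where $R'$ keeps the entries above $\sqrt\eta$. Each column of $R'$ has at most $n\sqrt\eta$ non-zero entries, and $\|R''\|_F^2\le n\sqrt\eta$. By \eqref{eq:rip}, $\|Z^\T R\|_F^2\le\|R\|_F^2+n\,o_k$. This turns the middle term of \eqref{eq:split} into the sum of variances.

\emph{Heavy topics.} For $U\in\R^{n\times k}$, put $\cE_Z(U)=\cE_Z(U^\T U/n,U)$. Then $e^{-\cE_Z(U)}$ is the likelihood ratio of the model with $W=U$ against pure noise, evaluated at $Z$. In particular it has mean one.

Let $\mathcal U$ be the set of matrices with entries in $\eta\mathbb Z\cap[0,1]$ and at most $1/\eta$ non-zero columns. Let $\|U\|_0$ count the non-zero entries. Then
\[
\sum_{U\in\mathcal U}\eta^{3\|U\|_0}\le2^k(1+\eta^2)^{n/\eta}\le2^ke^{n\eta}.
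\]
By Markov's inequality, w.h.p.\ $\cE_Z(U)\ge-3\sqrt\ell\,\|U\|_0-2n\eta$ for all $U\in\mathcal U$.

The function $\cE_Z(\Omega,R)$ is concave, being a minimum over $(q_i)$ of affine functions. Draw rows $w'_a\sim\tq_a$, and let $W'$ keep only their heavy coordinates. By Jensen's inequality, $\cE_Z(\Omega_0,\hW_0)\ge\E\,\cE_Z(W')$.

Round $W'$ down to $U\in\mathcal U$. Then $\|U\|_0=\sum_aN_{J_0}(w'_a)$ and $\|W'-U\|_F^2\le n\eta$. Also $(W'^\T W'-U^\T U)/n$ has nuclear norm at most $2\sqrt\eta$. So $|\cE_Z(W')-\cE_Z(U)|\le n\,o_k$, and the lemma follows.
\end{proof}

\begin{lemma}\label{lem:entropy}
Let $|J|\le2/\eta$ and $t\ge0$. Every law $q$ on the simplex satisfies
\[
\KL(q\|\pi)+\frac t2\E_q[\|w\|^2;N_J=0]\ge\Psi(t)\,q(N_J=0)+(\ell-3\sqrt\ell)\,\E_qN_J-2\eta .
\]
\end{lemma}

\begin{proof}
For $J'\subseteq J$ we have $\E_\pi\prod_{j\in J'}w_j\le k^{-|J'|}$. So $\pi(w_j\ge\eta\ \forall j\in J')\le(k\eta)^{-|J'|}$. Let
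\[
\phi=\big(\Psi(t)-t\|w\|^2/2\big)\one_{\{N_J=0\}}+(\ell-3\sqrt\ell)N_J .
\]
Since $e^{\ell-3\sqrt\ell}=k\eta^3$, we get $\E_\pi e^\phi\le1+\sum_{\emptyset\ne J'\subseteq J}\eta^{2|J'|}\le e^{2\eta}$. Now use $\KL(q\|\pi)\ge\E_q\phi-\log\E_\pi e^\phi$.
\end{proof}

To combine the lemmas, define
\[
J_a=J_0\cup\{j:\hw_{aj}>\eta\},\qquad E_a=\{w:N_{J_a}(w)\ge1\},\qquad\omega=\frac1n\sum_a\tq_a(E_a).
\]
Then $|J_a|\le2/\eta$, and
\begin{equation}\label{eq:small}
\sum_{j\notin J_a}\hw_{aj}^2\le\eta,\qquad\sum_{j\in J_a}w_j^2\le\eta\quad\text{for }w\notin E_a .
\end{equation}
Hence $\sum_{j\notin J_0}\Var_a(w_j)\ge\E_a[\|w\|^2;E_a^c]-2\eta$. The two lemmas show that, w.h.p., for all $\tq$,
\begin{equation}\label{eq:lower}
\cG(\tq)/n\ge(1-\omega)\Psi(\beta)+\omega\,(\ell-6\sqrt\ell)-o_k .
\end{equation}

\subsection{Proof of part (a)}

By Lemma \ref{lem:psi}, $\Psi(\beta)\le(1-\eps/3)\ell$. Let $\tq$ be a global minimizer.

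\emph{Step 1: no topic carries much weight.} By \eqref{eq:E}, $\cE_X(\Omega,\hW)\le n\beta\Tr\,\Omega/2$. Evaluating $\cG$ at $\pi_\beta$ therefore gives $\cG(\tq)\le n\Psi(\beta)$. By \eqref{eq:lower}, $\omega\le o_k$. By \eqref{eq:small},
\[
\|\rho\|^2\le\frac1n\sum_a\|\hw_a\|^2\le\omega+2\eta .
\]
So there is a deterministic $\theta=o_k$, with $\theta\ge\eta^{1/4}$, such that $\max_j\rho_j\le\theta^2$.

\emph{Step 2: comparison with the uninformative point.} Let $t$ be any solution of \eqref{eq:t}, and let $\cG_*$ be the corresponding value of $\cG$. Since $s(t)\le1/k$, we have $\beta-1\le t\le\beta$. Put $D_a=\KL(\tq_a\|\pi_t)$ and $D=\sum_aD_a$. Then
\[
\sum_a\big[\KL(\tq_a\|\pi)-\KL(\pi_t\|\pi)\big]=D-\frac{nt}2\Tr(S-s(t)I).
\]
Use this in \eqref{eq:red}, and apply \eqref{eq:taylor} with $B=\Sigma$ and $B_0=\Sigma_*\equiv(\beta/t)I$. The terms linear in $S$ cancel, leaving
\begin{equation}\label{eq:compare}
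\cG(\tq)-\cG_*\ge D-\frac\beta2\Tr(\mu^\T A\mu)-\frac d4\|\Sigma-\Sigma_*\|_F^2 .
\end{equation}

\emph{Step 3: small entries.} The squared Hellinger distance is at most the Kullback--Leibler divergence. So probability vectors $p,p'$ satisfy
\begin{equation}\label{eq:hell}
\sum_{j:\ p_j,p'_j\le\theta}(p_j-p'_j)^2\le4\theta\sum_j\Big(\sqrt{p_j}-\sqrt{p_j'}\Big)^2\le4\theta\,\KL(p\|p').
\end{equation}
The vector $\hw_a$ is the law of one topic drawn from $w\sim\tq_a$. Similarly $\rho$ and $\Omega$ are the laws of one and two topics drawn from a uniformly random document. By data processing, their divergences from the corresponding laws under $\pi_t$ are at most $D_a$, $D/n$ and $D/n$.

Thus \eqref{eq:hell} bounds both $\|\bar\mu\|^2$ and $\|S-s(t)I\|_F^2$ by $4\theta D/n$. It follows that $d\|\Sigma-\Sigma_*\|_F^2\le o_kD$. Next write the $n\times k$ matrix $\mu$ as $\mu'+\mu''$, where $\mu'$ keeps the entries with $\hw_{aj}>\theta$. By \eqref{eq:hell} again, $\|\mu''\|_F^2\le4\theta D$.

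\emph{Step 4: large entries.} Fix a document $a$ for which $J=\{j:\hw_{aj}>\theta\}$ is non-empty. Put $r=\sum_{j\in J}\hw_{aj}^2$. Then $r\ge\sqrt\eta$ and $r\ge\|\mu'_a\|^2$. By Jensen's inequality,
\[
\E_aN_J\ge\tq_a(N_J\ge1)\ge\E_a[\|w\|^2;N_J\ge1]\ge r-\eta .
\]
Since $D_a=\KL(\tq_a\|\pi)+\frac t2\E_a\|w\|^2-\Psi(t)$, Lemma \ref{lem:entropy} gives
\[
D_a\ge\Big(\frac t2+\ell-3\sqrt\ell-\Psi(t)\Big)(r-\eta)-2\eta\ge\Big(\frac t2+\frac{\eps\ell}4\Big)(r-\eta)-2\eta\ge\frac{\beta+1}2\,r .
\]
Hence $\|\mu'\|_F^2\le2D/(\beta+1)$.

By Step 1, each column of $\mu'$ has at most $\theta n$ non-zero entries. So \eqref{eq:XZ} and \eqref{eq:rip} give
\[
\Tr(\mu^\T A\mu)^{1/2}\le(1+o_k)\|\mu'\|_F+C\|\mu''\|_F\le\Big(\sqrt{2/(\beta+1)}+o_k\Big)\sqrt D .
\]
Substituting in \eqref{eq:compare}, we find $0\ge\cG(\tq)-\cG_*\ge\big((\beta+1)^{-1}-o_k\big)D$. Therefore $D=0$, that is, $\tq_a=\pi_t$ for all $a$. Since $t$ was an arbitrary solution of \eqref{eq:t}, that solution is unique.\qed

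\subsection{Proof of parts (b) and (c)}

Give every document the law $\pi(\,\cdot\,|\,w_1\ge1-1/\beta)$. As $w_1\sim{\rm Beta}(\nu,\alpha-\nu)$, the conditioning event has probability at least $c\beta^{-\alpha}/k$. By Hadamard's inequality, $\log\det(I+\beta\delta\Omega)\le\log(1+\beta\delta)+\delta/\beta$. So \eqref{eq:red} gives, for every $X$ and $\beta\ge2$,
\begin{equation}\label{eq:upper}
\min\cG\le\min\cG+g_0\le n(\ell+C\log\beta).
\end{equation}

(b) Let $\beta_1=\min(\beta,\ell^3)$. If $\beta\le\ell^3$, then $\Psi(\beta_1)\ge(1+\eps/3)\ell$ by Lemma \ref{lem:psi}. Otherwise $\Psi(\beta_1)\ge\ell^{3/2}$ and $\log\beta\le3\ell$. In both cases $\Psi(\beta_1)\ge\ell+C\log\beta+2$ for large $k$.

Suppose that a global minimizer has $\V(\hW)\le1/k$. Then $\|\Omega\|_F^2\le\max_j\rho_j\le2/k$. By \eqref{eq:taylor}, $\log\det(I+\beta\delta\Omega)\ge\beta_1\delta\,\Tr\,\Omega-o_k$. The Gibbs variational principle gives $\KL(\tq_a\|\pi)+\frac{\beta_1}2\E_a\|w\|^2\ge\Psi(\beta_1)$. Hence, by \eqref{eq:red},
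\[
(\min\cG+g_0)/n\ge\Psi(\beta_1)-o_k-\frac\beta2\|Y\|^2\,\V(\hW)^2 .
\]
Comparing with \eqref{eq:upper} yields $\V(\hW)^2\ge2/(\beta\|Y\|^2)$. The norm $\|Y\|$ is bounded w.h.p., so $\V(\hW)$ is bounded below in either case. Lemma \ref{lem:H} gives the same for $\V(\hH)$.

(c) Take the sets $E_a$ defined before \eqref{eq:small}. Here $\Psi(\beta)\ge(1+\eps/3)\ell$ and $\log\beta\le3\log\ell$. So \eqref{eq:lower} and \eqref{eq:upper} give $(1-\omega)\eps\ell/3\le7\sqrt\ell$. Thus $\omega\ge1-\eps$ for large $k$, which is the first claim.

By Markov's inequality, $\pi(E_a)\le|J_a|/(k\eta)\le k^{-1/2}$. Let $\mathbb P_0$ be the law under which $W$ has its prior and $X$ is independent pure noise. Under $\mathbb P_0$, the second claim fails with probability at most $k!\,2^nk^{-\eps n/2}\le e^{-2n}$, for large $k$ and $n$.

The true law of $(W,X)$ has density $e^{-\cE_X(W)}$ with respect to $\mathbb P_0$. Apply Lemma \ref{lem:energy} to the point masses at the true weights, for which $J_0=\emptyset$ w.h.p. It shows that this density is at most $e^n$ w.h.p.\ under the true law. Hence the second claim fails with probability at most $e^{-n}+o(1)$.\qed

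\end{document}
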